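# Characterizing the Felsenthal Owen index without prescribed transfer weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The Felsenthal Owen index measures power in simple games with a priori unions by counting winning coalitions of least size, first among the unions and then inside them. Mascareñas-Pazos, Lorenzo-Freire and Alonso-Meijide [arXiv:2507.01621] characterized it twice: once by assuming Felsenthal's formula, and once by eight properties that include two explicit transfer formulas. We show that these formulas need not be assumed. On the class of all simple games with a priori unions and variable player sets, the index is characterized by six independent properties, none of which refers to the size of a coalition or prescribes a weight. For games without unions, on the corresponding domain, the Felsenthal index is characterized by efficiency, null players out, anonymity, local monotonicity and reinforcement. For a fixed player set and partition, the eight-property theorem remains true when one property is deleted and both transfer formulas are weakened to collinearity conditions. Finally, exactly two of the eight original properties are redundant.

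**Keywords:** Simple games, Felsenthal index, A priori unions, Local monotonicity, Betweenness.

## 1 Introduction

A power index summarizes a voting rule by giving each voter a share of influence. Different indices can rank the same voters differently, so the choice among them is usually argued through their properties. Such an argument is most convincing when the properties can be judged without knowing the formula they lead to.

The Shapley-Shubik index [14] never gives a voter less power than a less desirable one. The indices of Deegan and Packel [5] and of Holler and Packel [10] count minimal winning coalitions and lack this local monotonicity. In exchange, they behave as averages when two voting rules are merged. Felsenthal [7] proposed counting only the winning coalitions of least size, and his index has both features. Freixas and Samaniego [8] showed that Felsenthal's own postulates do not single it out. They characterized it by a transfer property which stipulates that larger coalitions are discarded and that the remaining ones count equally.

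Owen [13] modelled prior affinities among voters by a partition into unions, and the Deegan-Packel index was extended to this model in [2]. Mascareñas-Pazos, Lorenzo-Freire and Alonso-Meijide [12] extended the Felsenthal index and gave two characterizations of the resulting *Felsenthal Owen index*, the only ones we know of. Their Theorem 3.1 assumes that the index equals Felsenthal's when all unions are singletons. Their Theorem 3.3 uses eight properties, among them the transfer property of [8] at each of the two levels. In both cases, the restriction to least size and the equal weights are hypotheses.

In this paper we derive them. Our first characterization (Theorem 3.2) holds for variable player sets. In place of a transfer formula, it asks that a player's power in a merged game lie between that player's powers in the two components. It rests on a new characterization of the Felsenthal index itself (Theorem 3.1). Our second characterization (Theorem 3.4) holds for each fixed player set and partition, and strengthens [12, Theorem 3.3] directly: every one of its hypotheses is a hypothesis of that theorem or a weakening of one. We also determine which subsets of the eight original properties characterize the index (Corollary 3.5). This corrects the independence claim in [12].

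Several ingredients have precedents. Reinforcement is modelled on Young's consistency condition [15], and betweenness is a weak form of Bolker's averaging condition [4]. Averaging with unspecified weights was studied by Billot, Gilboa, Samet and Schmeidler [3] and by Hamze Bajgiran and Owhadi [9], from whom we take the idea of locating a point by intersecting lines. The representation in [9] assumes weights in $[0,1]$ and a richness condition. We assume neither, and give a direct proof. Aleandri, Fragnelli and Moretti [1] related desirability to a lexicographic count of minimal winning coalitions. Their characterization concerns a ranking and postulates the priority of smaller coalitions.

Section 2 fixes the notation and Section 3 contains the characterizations. Section 4 illustrates the first one on small weighted games. After the conclusion, the Appendix establishes the independence of the properties.

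## 2 Preliminaries

### 2.1 Simple games

Players are positive integers, and $N$ denotes a finite non-empty set of players. A *simple game* is a pair $(N,W)$, where the family $W$ of *winning coalitions* contains $N$, does not contain $\emptyset$, and is closed under supersets in $N$. As in [12], two winning coalitions may be disjoint.

We write $W^m$ for the minimal winning coalitions and $W^{ls}$ for those of least size. That size is $c_W$, and $p_W=|W^{ls}|$. A subscript $i$, as in $W^m_i$, selects the coalitions containing $i$.

Player $i$ is *null* if $W^m_i=\emptyset$. Player $i$ is *at least as desirable* as $j$ [11], written $i\succeq j$, if $S\cup\{j\}\in W$ implies $S\cup\{i\}\in W$ for all $S\subseteq N\setminus\{i,j\}$. They are *symmetric* if also $j\succeq i$.

The *unanimity game* of $S\neq\emptyset$ has $S$ as its only minimal winning coalition. The *disjunction* $W\vee V$ has winning family $W\cup V$. The games $W$ and $V$ are *mergeable* if $S\not\subseteq T$ and $T\not\subseteq S$ for all $S\in W^m$ and $T\in V^m$.

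#### 2.1.1 The Felsenthal power index

A *power index* assigns a vector $f(N,W)\in\mathbb R^N$ to each simple game. The *Felsenthal index* is
$$\psi_i(N,W)=\frac{|W^{ls}_i|}{p_W\,c_W}.$$

### 2.2 Simple games with a priori unions

A *simple game with a priori unions* is a triple $(N,W,P)$, where $P=\{P_k\}_{k\in U}$ is a partition of $N$. The labels $k\in U$ are arbitrary distinct positive integers and are not part of the data. The partition into singletons is $N^0$. For $S\subseteq N$, let $u(S)=\{k\in U: S\cap P_k\ne\emptyset\}$.

The *quotient game* $(U,\overline W)$ and, for $k\in R\in\overline W^m$, the *internal game* $(P_k,W_{R,k})$ are given by
$$\overline W=\Big\{R\subseteq U:\bigcup_{l\in R}P_l\in W\Big\},\qquad W_{R,k}=\Big\{S\subseteq P_k: S\cup\bigcup_{l\in R\setminus\{k\}}P_l\in W\Big\}.$$
The set $E^{ls}(W)$ of *essential coalitions of least size* is the union of the families $(W_{R,k})^{ls}$ over $k\in R\in\overline W^{ls}$.

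For $R\in\overline W^m$, we call
$$G_R=\{S\in W: R\subseteq u(S)\}$$
a *block* of $W$. Its quotient is the unanimity game of $R$, and its internal games are the games $W_{R,k}$. The game $W$ is the disjunction of its blocks.

#### 2.2.1 The Felsenthal Owen power index

A *coalitional power index* assigns a vector $F(N,W,P)\in\mathbb R^N$ to each triple. We write $F(W)$ when $N$ and $P$ are clear. For $R\in\overline W^m$ and $i\in P_k$, put $x^R_i(W)=\psi_i(P_k,W_{R,k})/|R|$ if $k\in R$, and $x^R_i(W)=0$ otherwise. The *Felsenthal Owen index* is
$$\Psi(N,W,P)=\frac1{p_{\overline W}}\sum_{R\in\overline W^{ls}}x^R(W).\tag{1}$$
Since the coordinates of $\psi$ add up to one,
$$\Psi(N,W,N^0)=\psi(N,W),\qquad \sum_{i\in P_k}\Psi_i(N,W,P)=\psi_k(U,\overline W).\tag{2}$$

The quotient of $W\vee V$ is $\overline W\vee\overline V$. If $R\in\overline W^m$ and $R\notin\overline V$, then $(W\vee V)_{R,k}=W_{R,k}$ for all $k\in R$. Hence, if the quotients are mergeable, or if $c_{\overline W}=c_{\overline V}$ and $\overline W^{ls}\cap\overline V^{ls}=\emptyset$, then
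$$\Psi(W\vee V)=\mu\Psi(W)+(1-\mu)\Psi(V),\tag{3}$$
where $\mu$ equals $1$, $0$ or $p_{\overline W}/(p_{\overline W}+p_{\overline V})$ according as $c_{\overline W}$ is smaller than, larger than or equal to $c_{\overline V}$.

## 3 The characterizations

### 3.1 First characterization

In this subsection, indices are defined for all finite player sets, and each property is required for all games to which it applies.

**Efficiency (E).** $\sum_{i\in N}F_i(N,W,P)=1$.

**Null players out (NPO)** [6]. Deleting a null player from the game and from that player's union does not change the power of anyone else. A union that becomes empty is deleted.

**Local monotonicity (LM).** If $i\succeq j$ in $(N,W)$, then $F_i(N,W,N^0)\ge F_j(N,W,N^0)$.

**Betweenness (BE).** If $(N,W,P)$ and $(N,V,P)$ have mergeable quotients, then for each $i\in N$,
$$\min\{F_i(W),F_i(V)\}\le F_i(W\vee V)\le\max\{F_i(W),F_i(V)\}.$$

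**Quotient game (QG).** $\sum_{i\in P_k}F_i(N,W,P)=F_k(U,\overline W,U^0)$ for each $k\in U$, however the unions are labelled.

**Proportionality for a single alliance (PSA).** If $\overline W^m_k=\{R\}$ and $i,j\in P_k$, then
$$F_i(N,W,P)\,F_j(P_k,W_{R,k},P_k^0)=F_j(N,W,P)\,F_i(P_k,W_{R,k},P_k^0).$$

BE only compares the powers of one player at a time. PSA is a variant of the proportionality property of [12, Theorem 3.1]. Unlike that property, it does not mention least size and says nothing about how several internal games are combined. Non-negativity is not assumed. Note that E and NPO together give null players zero power.

We begin with games without unions. For an ordinary power index $f$, the properties E, NPO and LM are read without the partition. We add two more.

**Anonymity (AN).** $f_{\sigma(i)}(\sigma N,\sigma W)=f_i(N,W)$ for every relabelling $\sigma$ of the players.

**Reinforcement (RE).** If $W$ and $V$ are mergeable and $f_i(N,W)=f_i(N,V)$, then $f_i(N,W\vee V)$ has this same value.

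**Theorem 3.1.** *On the class of all simple games with variable player sets, the Felsenthal index is the unique power index satisfying E, NPO, AN, LM and RE.*

*Proof.* **Existence.** E, NPO and AN are clear, and RE follows from (3) with $P=N^0$. If $i\succeq j$, replacing $j$ by $i$ maps $W^{ls}_j\setminus W^{ls}_i$ injectively into $W^{ls}_i\setminus W^{ls}_j$. This gives LM.

**Uniqueness.** Let $f$ satisfy the five properties. By NPO we may write $f_i(M)$, where $M=W^m$, without specifying $N$. Every player is at least as desirable as an added null player, so $f\ge0$.

Call the multiset of pairs $(|S|,|S\cap\{i\}|)$, $S\in M$, the *profile* of $i$ in $M$.

*Step 1. Among pairs $(M,i)$ with $\{i\}\notin M$, the value $f_i(M)$ depends only on the profile. It does not change when all multiplicities are multiplied by a positive integer.*

Let $M=\{S_1,\dots,S_q\}$. Take relabellings $\sigma_1,\dots,\sigma_K$ that fix $i$ and send the other players onto pairwise disjoint sets. Every $S_t$ contains a player other than $i$, so the copies $\sigma_aM$ are pairwise mergeable. By AN and RE, their union $M^{(K)}$ satisfies
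$$f_i(M^{(K)})=f_i(M).\tag{4}$$
Now take $K=q$ and partition $M^{(q)}$ in another way, into the families
$$D_b=\{\sigma_{t+b}(S_t):t=1,\dots,q\},\qquad b=1,\dots,q,$$
with indices modulo $q$. Two members of $D_b$ share no player except possibly $i$. Hence $(D_b,i)$ is determined, up to relabelling, by the profile of $i$ in $M$. By AN and RE,
$$f_i(M)=f_i(M^{(q)})=f_i(D_1).$$
This proves the first assertion, and (4) proves the second.

*Step 2. A player who belongs to no least size coalition has zero power.*

Let $i$ be such a player, let $c$ be the least size in $M$, and fix $K\ge1$. Choose a set $A$ of $c-1$ players with $i\notin A$. We build a family $M'$ in which the profile of $i$ is $K$ times its profile in $M$:

- $K$ of the coalitions of size $c$ are $A\cup\{j_1\},\dots,A\cup\{j_K\}$, where $j_1,\dots,j_K$ are new players.
- Each coalition containing $i$ consists of $A\cup\{i\}$ and new players. At least one new player is needed, since its size exceeds $c$.
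- Each remaining coalition consists entirely of new players.

Each new player is used only once, so no member of $M'$ contains another. By Step 1, $f_i(M')=f_i(M)$. Every minimal winning coalition containing $i$ contains $A$, so $j_r\succeq i$ for all $r$. By LM, E and non-negativity, $Kf_i(M)\le1$. Since $K$ is arbitrary, $f_i(M)=0$.

*Step 3. Conclusion.* If $c=1$, the players who win alone share all the power by Step 2, and they share it equally by AN.

Let $c\ge2$, and let $M^*$ consist of pairwise disjoint coalitions with the same sizes as those of $M$. By Step 2, AN and E, $f(M^*)=\psi(M^*)$. Fix $i$ and form $D_1$ as in Step 1. Each non-null player $j\ne i$ of $D_1$ lies in exactly one of its members, and so has the profile of some player of $M^*$. Since $\psi_j$ also depends only on the profile, $f_j(D_1)=\psi_j(D_1)$. By E, the same equality holds for $i$. Therefore
$$f_i(M)=f_i(D_1)=\psi_i(D_1)=\psi_i(M).\qquad\square$$

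**Theorem 3.2.** *On the class of all simple games with a priori unions and variable player sets, the Felsenthal Owen index is the unique coalitional power index satisfying E, NPO, LM, BE, QG and PSA.*

*Proof.* **Existence.** E, LM and QG follow from (2) and Theorem 3.1, and BE follows from (3). Deleting a null player changes no minimal winning coalition of the quotient or of an internal game, which gives NPO. If $\overline W^m_k=\{R\}$, then, whether or not $R$ has least size,
$$\Psi_i(W)=\psi_k(U,\overline W)\,\psi_i(P_k,W_{R,k})\qquad(i\in P_k).\tag{5}$$
This gives PSA.

**Uniqueness.** Let $F$ satisfy the six properties, and put $f(N,W)=F(N,W,N^0)$. Applying QG to $N^0$ with arbitrary labels shows that $f$ satisfies AN, and BE implies RE. By Theorem 3.1, $f=\psi$. Thus, in every game,
$$\sum_{i\in P_k}F_i(W)=\psi_k(U,\overline W).\tag{6}$$

Below we add new players, each forming a singleton union. By NPO, this does not affect power in a game in which they are null.

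*Step 1. If $|\overline W^m_k|\le1$, then $F_i(W)=\Psi_i(W)$ for all $i\in P_k$.*

If $\overline W^m_k=\{R\}$, sum PSA over $j\in P_k$ and use (5) and (6).

Suppose $\overline W^m_k=\emptyset$. Let $H$ be the unanimity game of $i$ and $c_{\overline W}$ new players. The quotients of $W$ and $H$ are mergeable, and the previous case gives $F_i(W\vee H)=0<F_i(H)$. By BE, $F_i(W)\le0$. This holds for every $i\in P_k$, and these powers add up to zero by (6). So they all vanish.

*Step 2. Reduction and auxiliary games.*

By Step 1, $F=\Psi\ge0$ on blocks. By BE, $F\ge0$ on all games.

Fix $W$ and put $c=c_{\overline W}$. If $c=1$, Step 1 applies to each union that wins alone. The other unions have total power zero by (6), so their members get zero. Hence we may assume $c\ge2$. By E and non-negativity, it suffices to prove $F_i(W)\ge\Psi_i(W)$ for a fixed player $i\in P_k$ with $\Psi_i(W)>0$. Put $\varphi=cF$.

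We use unanimity games of three types:

- type $O$: the coalition consists of $c$ new players;
- type $I$: it consists of $i$ and $c-1$ new players;
- type $J$: it consists of $i$, a given $j\in P_k\setminus\{i\}$, and $c-1$ new players.

Distinct auxiliary games use disjoint sets of new players. Since $c\ge2$, the auxiliary games and the blocks of $W$ have pairwise mergeable quotients. BE therefore applies to every way of splitting a disjunction of them into parts.

We write disjunctions additively. For instance, $G_R+aI+bO$ is the disjunction of $G_R$ with $a$ games of type $I$ and $b$ games of type $O$. All statements below hold for every choice of the new players.

For $R\in\overline W^m$, let $\theta_R=1$ if $|R|=c$ and $\theta_R=0$ otherwise. For $h\in P_k$, let $v_{R,h}=\theta_R\,c\,x^R_h(W)$.

*Step 3. For each $R\in\overline W^m$ and $\varepsilon>0$ there is $a_0\geq1$ such that*
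$$\varphi_i(G_R+aI+bO)\ge\frac{a+v_{R,i}-\varepsilon}{a+b+\theta_R}\qquad\text{for all }a\ge a_0,\ b\ge0.\tag{7}$$

Write $X=G_R+aI+bO$ and $t=a+b$. We bound the power of each $j\in P_k\setminus\{i\}$ from above. Put $v=v_{R,j}$. Step 1 gives
$$\varphi_i(I+sO)=\frac1{s+1},\qquad \varphi_i(J+sO)=\varphi_j(J+sO)=\frac1{2(s+1)}\qquad(s\ge0),$$
$$\varphi_j(I)=0,\qquad\varphi_j(G_R+sO)\le \frac vs\qquad(s\ge1).$$

Take integers $r\ge2$ and $m\ge1$, let $L=m(2r+1)$, and consider games of the forms
$$Y=J+rI+(L-r-1)O,\qquad Z=J+(L-2)O.$$
The game $Y$ splits into one game $J+(m-1)O$ and $r$ games $I+(2m-1)O$. Each part has $\varphi_i=1/(2m)$, so $\varphi_i(Y)=1/(2m)$ by BE. Only $i$ and $j$ are non-null members of $P_k$ in $Y$. Hence (6) gives
$$\varphi_j(Y)=\frac{r+1}L-\frac1{2m}=\frac1{2L}<\frac1{2(L-1)}=\varphi_j(Z).$$

Let $a\ge r$, $q=\lfloor a/r\rfloor$ and $b'=b+q(r-1)$. Add $q$ games of the form $Z$ to $X$, and regroup the components:
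$$X+qZ=qY+(G_R+b'O)+(a-qr)I.$$
If $2Lv\le b'$, every part on the right has $\varphi_j\le1/(2L)$, and so does the whole game. On the left, $\varphi_j(qZ)>1/(2L)$. By BE,
$$2Lv\le b'\quad\Longrightarrow\quad\varphi_j(X)\le\frac1{2L}.\tag{8}$$

Let $\eta=\varepsilon/(2|P_k|)$. Fix $r$ so that $v/(v+\eta)<(r-1)/r$, and let $L$ be the least positive multiple of $2r+1$ with $2L\ge t/(v+\eta)$. Then
$$2Lv\le\frac{v}{v+\eta}\,t+2(2r+1)v,\qquad b'\ge\frac{r-1}r\,t-r.$$
So (8) applies for all large $a$, uniformly in $b$. For all sufficiently large $a$ we obtain
$$\varphi_j(X)\le\frac{v_{R,j}+\eta}t\le\frac{v_{R,j}+2\eta}{t+\theta_R}.$$
By (6),
$$\sum_{h\in P_k}\varphi_h(X)=\frac{a+\sum_{h\in P_k}v_{R,h}}{t+\theta_R}.$$
Subtracting the bounds for all $j\ne i$ proves (7).

*Step 4. Conclusion.*

Let $y$ be irrational with $0<y<c\Psi_i(W)$, so that $y<1$. By (1),
$$\Delta:=\sum_{R\in\overline W^m}(v_{R,i}-\theta_Ry)=p_{\overline W}\,\big(c\Psi_i(W)-y\big)>0.$$
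Choose $\varepsilon>0$ with $2\varepsilon|\overline W^m|<\Delta$, and choose $a_0$ so that (7) holds for all $R$.

The ratio $(1-y)/y$ is positive and irrational. Hence the numbers $a(1-y)-by$, with integers $a\ge a_0$ and $b\ge0$, are dense in $\mathbb R$. For each $R$, choose such integers $a_R,b_R$ with
$$\varepsilon<a_R(1-y)-b_Ry+v_{R,i}-\theta_Ry<2\varepsilon.\tag{9}$$
Put $a^*=\sum_Ra_R$, $b^*=\sum_Rb_R$ and $H=a^*I+b^*O$.

By (7) and the left inequality in (9), $\varphi_i(G_R+a_RI+b_RO)>y$ for every $R$. These games are the parts of a splitting of $W+H$, so $\varphi_i(W+H)>y$.

Summing the right inequalities in (9) gives $a^*(1-y)-b^*y<0$. As $i$ is the only non-null member of $P_k$ in $H$, (6) gives $\varphi_i(H)=a^*/(a^*+b^*)<y$.

BE now forces $\varphi_i(W)>y$. Letting $y$ increase to $c\Psi_i(W)$ yields $F_i(W)\ge\Psi_i(W)$. $\square$

### 3.2 Second characterization

We now fix $N$ and $P$, so that no players can be added. Theorem 3.3 of [12] characterizes $\Psi$ by E and the following seven properties.

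**Null player (NP).** Null players of $(N,W)$ receive zero.

**Symmetry among unions (S-AU).** Unions that are symmetric in $\overline W$ receive the same total power.

**Symmetry inside unions (S-IU).** Members of one union who are symmetric in $W$ receive the same power.

**Transfer among unions (TCLS-AU).** If $\overline W^{ls}\cap\overline V^{ls}=\emptyset$, then $F(W\vee V)=\mu F(W)+(1-\mu)F(V)$, with $\mu$ as in (3).

**Transfer inside unions (TCLS-IU).** If one union contains all members of $W^m\cup V^m$ and $W^{ls}\cap V^{ls}=\emptyset$, the same formula holds, with $\mu$ computed from $W,V$ in place of $\overline W,\overline V$.

**Independence of irrelevant coalitions (IIC).** Removing from $W^m$ a coalition $S$ with $u(S)\notin\overline W^m$ leaves $F$ unchanged.

**Invariance with respect to least size essential coalitions (ILSE).** If $\overline W^{ls}=\{R\}$, $\overline V^{ls}=\{\{k\}:k\in R\}$ and $E^{ls}(W)=E^{ls}(V)$, then $F(W)=F(V)$.

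We delete IIC and replace the two transfer properties by the following ones.

**Collinearity among unions (C-AU).** If $c_{\overline W}=c_{\overline V}$ and $\overline W^{ls}\cap\overline V^{ls}=\emptyset$, then $F(W\vee V)=\lambda F(W)+(1-\lambda)F(V)$ for some $\lambda\in\mathbb R$.

**Collinearity inside unions (C-IU).** The same conclusion holds if one union contains all members of $W^m\cup V^m$, $c_W=c_V$ and $W^{ls}\cap V^{ls}=\emptyset$.

Thus two of the three cases of each transfer property are discarded. In the remaining case, the coefficient may depend on the two games in any way, and need not lie in $[0,1]$.

We first prove a geometric lemma. Let $\mathcal K$ be the family of all $c$-element subsets of a finite set. Two members are *adjacent* if they share $c-1$ elements. Let $x^R$, $R\in\mathcal K$, be distinct points of $\mathbb R^N$, no three of them collinear. For a non-empty $A\subseteq\mathcal K$, let $x(A)$ be the mean of the points $x^R$ with $R\in A$.

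**Lemma 3.3.** *Let $g$ assign a point of $\mathbb R^N$ to each non-empty subfamily of $\mathcal K$, with $g(\{R\})=x^R$. Each of the following conditions implies $g=x$.*

*(a) For all disjoint non-empty $A,B$, the point $g(A\cup B)$ is an affine combination of $g(A)$ and $g(B)$. Moreover, $g=x$ on adjacent pairs.*

*(b) For all disjoint non-empty $A,B$, the point $g(A\cup B)$ is an affine combination of $g(A)$ and $x(B)$. Moreover, $|\mathcal K|\ge3$.*

*Proof.* Suppose $\delta=g(A)-x(A)\neq0$, and let $\ell_A$ be the line $x(A)+\mathbb R\delta$. Under either condition, two facts hold.

(i) If $A$ is partitioned into non-empty families $B,B'$ with $g(B)=x(B)$ and $g(B')=x(B')$, then $x(B)\in\ell_A$. Indeed, both $\delta$ and $x(B)-x(A)$ are multiples of $x(B)-x(B')$.

(ii) If $T\notin A$ and $g(A\cup\{T\})=x(A\cup\{T\})$, then $x^T\in\ell_A$. Indeed, with $\mu=|A|/(|A|+1)$, there is $\lambda$ such that
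$$\lambda g(A)+(1-\lambda)x^T=\mu x(A)+(1-\mu)x^T.$$
Thus $\lambda\delta=(\mu-\lambda)(x(A)-x^T)$, and $\lambda\ne\mu$ because $\mu\delta\ne0$.

Assume (a). We first show by induction on $|A|$ that $g(A)=x(A)$ when $A$ is connected under adjacency. This is given for $|A|\le2$. Let $|A|\ge3$, suppose $\delta\ne0$, and take a rooted spanning tree of $A$. Let $A_R$ consist of $R$ and its descendants, and put
$$s_R=\sum_{T\in A_R}\big(x^T-x(A)\big).$$
At the root, $s_R=0$. At any other vertex, both $A_R$ and $A\setminus A_R$ are connected, so $s_R\in\mathbb R\delta$ by (i). Subtracting from $s_R$ the vectors $s_{R'}$ of the children $R'$ of $R$ gives $x^R\in\ell_A$ for every $R\in A$. This produces three collinear points, a contradiction.

Now suppose $A$ is maximal under inclusion among all families with $g(A)\ne x(A)$. By (ii), at most two members of $\mathcal K$ lie outside $A$. Let $R,R'\in A$ with $d=|R\setminus R'|\ge2$. Order each of $R\setminus R'$ and $R'\setminus R$ cyclically, choose a starting element in each, and exchange elements one at a time in these orders. This gives $d^2\ge4$ paths from $R$ to $R'$. They are internally disjoint, since an intermediate set determines both starting elements. One of them therefore lies in $A$. So $A$ is connected, again a contradiction.

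Assume (b). Let $|A|\ge3$ and $R\in A$. Both $g(A)$ and $x(A)$ are affine combinations of $x^R$ and $x(A\setminus\{R\})$. So $\delta\ne0$ would put every such $x^R$ on $\ell_A$, which is impossible. If $|A|=2$ and $\delta\ne0$, then (i) puts the two points of $A$ on $\ell_A$, and (ii) puts a third one there. $\square$

**Theorem 3.4.** *Fix a player set $N$ and a partition $P$. On the class of all simple games $(N,W,P)$, the Felsenthal Owen index is the unique index satisfying E, NP, S-AU, S-IU, C-AU, C-IU and ILSE.*

*Proof.* **Existence.** E and S-AU follow from (2). Null players, and symmetric members of a union, remain so in the internal games, which gives NP and S-IU. C-AU follows from (3). If one union contains all members of $W^m$, then $\Psi(W)=\psi(N,W)$, which gives C-IU. In the situation of ILSE, both games give $\psi_i(P_k,W_{R,k})/|R|$ to each $i\in P_k$ with $k\in R$, and zero to everyone else.

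**Uniqueness.** Let $F$ satisfy the seven properties. Write $\mathbf 1_S$ for the indicator vector of $S$. For fixed $c$, the vectors $\mathbf 1_S/c$ with $|S|=c$ are distinct points of a sphere, so no three are collinear.

*Step 1. If some $P_k$ contains all members of $W^m$, then $F(W)=\Psi(W)$.*

By ILSE with $R=\{k\}$, we may assume $W^m=W^{ls}$. Let $c=c_W$, and let $\mathcal K$ be the family of $c$-element subsets of $P_k$. Let $g(A)$ be the value of $F$ at the game whose minimal winning coalitions are the members of $A$.

By E, NP and S-IU, $g(\{S\})=\mathbf 1_S/c$. C-IU gives the affine condition in Lemma 3.3(a). If $S$ and $T$ are adjacent, the two players in their symmetric difference receive $\lambda/c$ and $(1-\lambda)/c$ in $g(\{S,T\})$. They are symmetric, so $\lambda=1/2$. The lemma gives the claim.

*Step 2. Fix $c$. If $F=\Psi$ on all games with $c_{\overline W}=c$ and $p_{\overline W}=1$, then $F=\Psi$ on all games with $c_{\overline W}=c$.*

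Let $c_{\overline W}=c$, and let $\mathcal K$ be the family of $c$-element subsets of $U$. For $R\in\overline W^{ls}$, let $G_R$ be the corresponding block. For any other $R\in\mathcal K$, let $G_R$ be the unanimity game of $\bigcup_{k\in R}P_k$.

Put $x^R=\Psi(G_R)=F(G_R)$. The union totals of $x^R$ form the vector $\mathbf 1_R/c$, so these points are distinct and no three are collinear. Let $G_A=\bigvee_{R\in A}G_R$. As in Step 1, now using C-AU and S-AU, Lemma 3.3(a) gives $F(G_A)=x(A)$ for all $A$.

To restore the larger coalitions, let $Q=\{S\in W:|u(S)|>c\}$ and define $g(A)=F(G_A\cup Q)$. The quotient of $G_R\cup Q$ has $R$ as its only least size coalition, and the internal games for $R$ are those of $G_R$. So $g(\{R\})=x^R$ by hypothesis. Applying C-AU to $G_A\cup Q$ and $G_B$ gives the affine condition in Lemma 3.3(b).

Hence $g=x$ if $|\mathcal K|\ge3$, and the case $|\mathcal K|=1$ is trivial. If $|\mathcal K|=2$, then $|U|=2$ and $c=1$. The two unions are then symmetric in the quotient of $G_{\mathcal K}\cup Q$, and S-AU forces $\lambda=1/2$. So $g=x$ in all cases.

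For $A=\overline W^{ls}$ we have $G_A\cup Q=W$ and $x(A)=\Psi(W)$.

*Step 3. Conclusion.*

Suppose $\overline W^{ls}=\{R\}$, and define $V$ by $V^m=E^{ls}(W)$. This is legitimate because two members of $E^{ls}(W)$ either have equal size or are disjoint. The pair $W,V$ meets the conditions of ILSE, so $F(W)=F(V)$ and $\Psi(W)=\Psi(V)$.

If $|R|=1$, Step 1 applies to $V$. Step 2 then gives $F=\Psi$ on all games whose quotient has least size $1$. For arbitrary $R$, the game $V$ is of this kind. Hence $F=\Psi$ whenever $p_{\overline W}=1$, and a second use of Step 2 finishes the proof. $\square$

**Corollary 3.5.** *A subset of the eight properties of [12, Theorem 3.3] characterizes $\Psi$ for every $N$ and $P$ if and only if it contains E, NP, S-IU, TCLS-AU, TCLS-IU and ILSE.*

*Proof.* The index $\Psi$ satisfies all eight properties [12]. The proof of Theorem 3.4 does not use IIC, and it uses S-AU only in Step 2. Under TCLS-AU that step needs no symmetry. If $\overline W^{ls}=\{R_1,\dots,R_p\}$, then
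$$W=(G_{R_1}\cup Q)\vee G_{R_2}\vee\dots\vee G_{R_p},$$
and repeated use of TCLS-AU gives $F(W)=x(\overline W^{ls})$. So the six properties suffice. Remark A.3 shows that each of them is needed, even in the presence of the other seven. $\square$

**Remark 3.6.** The Appendix of [12] asserts that the eight properties are independent. In fact, IIC follows from TCLS-AU alone. If $W'$ is obtained by removing $S$ as in IIC, then $c_{\overline{W'}}<|u(S)|$, and $W$ is the disjunction of $W'$ with the unanimity game of $S$.

Also, the index proposed there to separate S-AU violates TCLS-AU. With two singleton unions, each of which wins alone, it gives $(1/3,2/3)$, whereas TCLS-AU requires $(1/2,1/2)$.

## 4 Application example: Two small weighted games

Two weighted games show how LM and RE work together. We write $[q;w_1,\dots,w_n]$ for the game in which a coalition wins when its weight reaches $q$.

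First, merge the unanimity games of $\{1,2\}$ and $\{1,3\}$. The result is $[3;2,1,1]$. Player 1 has power $1/2$ in each component, so RE requires $1/2$ in the merged game. The Shapley-Shubik index gives $2/3$. RE thus expresses the view that a choice between equally good alliances brings no extra power.

Second, consider $[2;2,1,\dots,1]$ with $m\ge2$ small members. Its minimal winning coalitions are the large member alone and all pairs of small members. Suppose each pair is $w>0$ times as likely to form as the singleton, and gains are split equally. A small member then has $(m-1)w/2$ times the power of the large one. For the Deegan-Packel index, $w=1$ and LM fails at $m=4$. Every other fixed $w>0$ fails for large $m$. Step 2 of the proof of Theorem 3.1 extends this observation to indices that are not assumed to arise from weights on coalitions.

## Conclusion

With variable player sets, the two assumptions behind the Felsenthal Owen index, that only least size coalitions form and that they are equally likely, follow from properties that mention neither. With a fixed player set, least size still appears in the properties, but the transfer weights follow from collinearity and symmetry.

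Both arguments use the full class of simple games. We do not settle whether the same properties suffice on the subclasses of proper or weighted games.

## Appendix

We use the following indices.

- The index $e$ divides one unit equally among the players who belong to some least size winning coalition.
- The index $d$ gives player $i$ the fraction of least size winning coalitions whose smallest element is $i$.
- For a power index $\beta$, the coalitional index $F^\beta$ is defined by (1), with $\beta$ in place of $\psi$ in the internal games.

**Remark A.1.** *The properties in Theorem 3.2 are independent, and NPO cannot be replaced by NP.* Each index below differs from $\Psi$ and satisfies the five properties other than the one named.

- **E.** The zero index.

- **NPO.** In a game with $n$ players, give $S\in W^m$ a probability $\pi_S(W)$ proportional to $|S|2^{-n|S|}$, and let $\gamma_i=\sum_{S\in W^m_i}\pi_S(W)/|S|$. For $i\in P_k$, put
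$$F_i=\sum_{R\in\overline W^m_k}\frac{\pi_R(\overline W)}{|R|}\,\gamma_i(P_k,W_{R,k}).$$
E, NP, QG and PSA are immediate, and BE follows as in (3).

  For LM we use the lexicographic comparison of [1]. Symmetric players receive equal power, so let $i\succeq j$ be non-symmetric. Let $s$ be the least size of a coalition whose status changes when $i$ and $j$ are swapped. Below size $s$, the swap permutes the minimal winning coalitions. At size $s$, it maps those containing $j$ injectively to those containing $i$. It misses a winning coalition of size $s$ whose image is losing, and such a coalition is minimal and contains $i$. The resulting surplus $2^{-ns}$ outweighs all larger coalitions, which number fewer than $2^n$ and contribute at most $2^{-n(s+1)}$ each.

- **LM.** The preceding construction with $\pi$ uniform on $W^m$.

- **BE.** Give $i\in P_k$ the Shapley-Shubik index of $k$ in $\overline W$, multiplied by the average Shapley-Shubik index of $i$ in the games $W_{R,k}$, $R\in\overline W^m_k$. Give zero if there is no such $R$.

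- **QG.** In the definition of $x^R_i(W)$, replace the factor $1/|R|$ by $c_{W_{R,k}}/\sum_{l\in R}c_{W_{R,l}}$.

- **PSA.** The index $F^e$.

**Remark A.2.** *The properties in Theorem 3.1 are independent.* The zero index, $\gamma$, the Deegan-Packel index and the Shapley-Shubik index violate only E, NPO, LM and RE, respectively.

For AN, take an irrational $\varepsilon\in(0,1/4)$ and change $\psi$ only when $W^m=\{\{1,2\},\{3,4\}\}$. Give $1/4+\varepsilon$ to players 1 and 2, and $1/4-\varepsilon$ to players 3 and 4. E, NPO and LM are preserved. So is RE: the changed values are irrational, so they tie with no value in a mergeable game, and none of the four players has equal power in the unanimity games of $\{1,2\}$ and $\{3,4\}$.

**Remark A.3.** *The properties in Theorem 3.4 are independent when $N$ and $P$ are allowed to vary, and so are the six in Corollary 3.5.* Each index below satisfies E and all the properties of Section 3.2, apart from those named.

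- **E.** The zero index, as in [12].

- **NP.** $F_i=1/(|U||P_k|)$ for $i\in P_k$, as in [12].

- **S-IU.** The index $F^d$.

- **C-IU and TCLS-IU.** The index $F^e$. For $N=\{1,2,3\}$ and $P=\{N\}$, player 1 receives $1/2$ in the unanimity games of $\{1,2\}$ and $\{1,3\}$, but $1/3$ in their disjunction.

- **C-AU and TCLS-AU.** $F_i=e_k(U,\overline W)\,\Psi_i(W)/\psi_k(U,\overline W)$ for $i\in P_k$, with $F_i=0$ when the denominator vanishes. This equals $\Psi$ on all games occurring in ILSE or TCLS-IU. The preceding example with $P=N^0$ shows the failure.

- **ILSE.** Use $\Psi$ if $c_{\overline W}=1$, and $F^e$ otherwise. For $P=\{\{1,2,3\},\{4\}\}$ and $W^m=\{\{1,2,4\},\{1,3,4\}\}$, player 1 receives $1/6$, whereas ILSE requires $1/4$.

- **S-AU and TCLS-AU.** Let $\omega_i$ be the smallest element of the union containing $i$, and put $F_i=\omega_i\Psi_i/\sum_j\omega_j\Psi_j$. This transformation maps segments of the simplex to segments, so C-AU and C-IU still hold.
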